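# ON THE ESTIMATION OF THE MODE OF A SMOOTH RANDOM CURVE

Claude

*Autonomous unpublished manuscript*

A random curve is recorded for $n$ periods, and the mode of its values is estimated by the center of the interval of length $2a_n\to0$ in which it spends the most time. We assume that the curve is smooth and nondegenerate, that its periods are stationary and $m$-dependent, and that the density of its values has a unique maximum, with negative second derivative. The estimate is then weakly consistent if and only if $n^3a_n^2\to\infty$. Throughout the range $n^{-11/16}(\log n)^{-13/8}\ll a_n\ll n^{-1/4}$ it converges at the rate $n^{-1/4}$ to one limit law, that of a point drawn from a weighted critical Gaussian multiplicative chaos. The lower end of this range is sharp. The exact order of the error is found for narrower consistent windows, and a normal limit is found for wider ones. For independent periods, $n^{-1/4}$ is the local minimax rate over $C^2$ neighborhoods of the density.

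*Keywords and phrases:* Mode, modal interval, occupation measure, log-correlated field, multiplicative chaos.

**1. Introduction and review.** Chernoff (1964) estimated a mode by the center of the fullest interval of a given length $2a_n$. Wegman (1971) gave conditions on $a_n$ for strong consistency and closed with an application: a blood flow curve can be calibrated by finding its most frequent value. The theorems of both authors concern independent numbers, and a flow curve supplies different data. It lingers at each turning point, so the density of its recorded values has a pole at every local extreme value. In Wegman's terms, a mode of Type I (a finite maximum) must be found in a record full of singularities of Type II (poles). We determine how the estimate behaves on such a record.

Let $X(t)$ be observed for $0\le t<n$, and call its restrictions to the intervals $[i-1,i)$ *beats*. Let $L_i(A)$ be the time that beat $i$ spends in the set $A$. Let $f$ be the density of $EL_1$, and let $M$ be its mode. Write $a=a_n\to0$ and $S_i(x)=L_i[x-a,x+a]$. The estimate $\hat M$ is any measurable maximizer of $\sum_{i\le n}S_i(x)$. Put

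$$b_n=n^{-11/16}(\log n)^{-13/8},\qquad \delta_n=(n^3a^2)^{-2/13}.$$

Conditions 1–4 below require stationary $m$-dependent beats, smooth nondegenerate paths and a quadratic peak of $f$. Under them we prove the following.

(i) $\hat M\to M$ in probability if and only if $a\gg n^{-3/2}$.

(ii) For $n^{-3/2}\ll a\ll b_n$, the error has exact order $\delta_n$.

(iii) For $b_n\ll a\ll n^{-1/4}$, the variable $n^{1/4}(\hat M-M)$ has a limit law which does not depend on $a_n$. It depends on the process only through a scale factor.

(iv) For $a\gg n^{-1/4}$, the estimate is asymptotically normal about the maximizer of $ES_1$.

We also treat $a\asymp n^{-1/4}$, and we prove that $n^{-1/4}$ is the local minimax rate when the beats are independent. The main result is (iii). The poles add up to a logarithmically correlated field. Narrowing the window raises the maximum of the smoothed field but, in the limit, does not change the law of its position.

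For independent numbers the picture is different. The modal interval obeys cube-root asymptotics (Chernoff (1964), Kim and Pollard (1990)), and the minimax rate at a quadratic peak is $n^{-1/5}$ (Has'minskii (1979)). Later work is described by Chacón (2020) and by Arias-Castro, Qiao and Zheng (2022).

In continuous time, Castellana and Leadbetter (1986) showed that rough paths permit density estimation with variance of order $1/n$. Sköld and Hössjer (1999) found the order $n^{-1}\log(1/a)$ for differentiable paths, and our Lemma 2.1 is a two-point form of their calculation. Similar poles produce a similar logarithm in Wicksell's problem, where Groeneboom and Jongbloed (1995) obtained a normal limit akin to (iv). We know of no earlier limit law or sharp window condition for the modal interval of a smooth curve.

The limit law in (iii) was studied nonrigorously by Fyodorov, Le Doussal and Rosso (2010) in connection with Burgers turbulence. For the planar Gaussian free field, Biskup and Louidor (2016) described the position of the maximum by a random measure. We derive the Gaussian statement that we need from three published theorems, quoted in Section 4.

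**2. Two properties of a smooth curve.** The letters $c,C$ denote positive constants which do not depend on $n$ or $a$. "With high probability" means with probability tending to one. The following conditions are assumed throughout.

CONDITION 1. The beats form a stationary $m$-dependent sequence, and each extends to a $C^8$ function on its closed interval. Independent beats are the case $m=0$.

CONDITION 2. There is a function $q(s,t;x,v)$ on $[0,1]\times[-m,m+1]\times\mathbb R^2$ which, for almost every $(s,t)$, is a density of $\big(X(s),[X(t)-X(s)]/(t-s)\big)$. This function, its first partial derivatives and $\partial_x^2q$ are continuous and bounded by $C(1+|v|)^{-2}$.

CONDITION 3. Let $\nu$ be the number of zeros of $X'$ in the first beat, and let $B=1+\nu+\max_{j\le8}\sup_{[0,1)}|X^{(j)}|$. For $0\le t<1$,

$$E\big[B^{30};\,(X(t),\dots,X^{(7)}(t))\in dz\big]\le C\prod_{j=0}^7(1+|z_j|)^{-2}\,dz.$$

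By Condition 2, $f$ has two bounded continuous derivatives. In particular it vanishes at infinity.

CONDITION 4. The density $f$ has a unique maximizer $M$, and $\kappa=-f''(M)/2>0$. The density of $(X,X',X'',X''')(t)$ is bounded away from zero near $(M,0,0,0)$, uniformly in $t$.

Put $\sigma^2(x)=2\int_0^1q(s,s;x,0)\,ds$ and $\sigma=\sigma(M)$. Since $q(s,s;\cdot)$ is the density of $(X(s),X'(s))$, we have $\sigma>0$.

The basic example is $X=g+\xi$. Here $g$ is any $C^\infty$ function of period one, and $\xi$ is a centered stationary Gaussian process whose covariance is $C^\infty$, compactly supported and not zero. All the conditions then hold, provided $f$ has the required peak. Indeed, $\xi$ has a spectral density, so any finite set of distinct variables $\xi^{(j)}(t)$ is nondegenerate. By compactness this gives everything except the moments of $\nu$.

For those, condition on $(X(t),\dots,X^{(7)}(t))=z$. The conditional variance of $X^{(8)}(s)$ is bounded below. If $\nu\ge7+rj$, Rolle's theorem puts $r$ zeros of $X^{(8)}$ in one of $j$ equal subintervals. At its left end $|X^{(8)}|\le j^{-r}\sup|X^{(8+r)}|$. According as this supremum is below or above $j$, the conditional probability is at most $Cj^{2-r}$ or $C(1+|z|)^rj^{-r}$. As $r$ is arbitrary, Condition 3 follows. Independent copies of one such beat give an example with $m=0$.

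Let $\Gamma(x,y)$ be the density of $\sum_{|j|\le m}\operatorname{Cov}(L_1(dx),L_{1+j}(dy))$.

LEMMA 2.1. *For intervals $I$ with $|I|\le\frac12$,*

$$EL_1(I)^2\le C|I|^2\log(1/|I|).\tag{2.1}$$

*Uniformly in $x_0$, and in $x\ne y$ within $\rho\le\frac14$ of $x_0$,*

$$\Gamma(x,y)=c_0(x_0)+\big(\sigma^2(x_0)+O(\rho^{1/2})\big)\log\frac1{|x-y|}.\tag{2.2}$$

PROOF. We have

$$\Gamma(x,x+z)=\int_0^1\!\int_{-m-s}^{m+1-s}q(s,s+u;x,z/u)\,\frac{du}{|u|}\,ds-(2m+1)f(x)f(x+z).\tag{2.3}$$

By Condition 2, the double integral and its first two derivatives in $x$, at fixed $z$, are $O(\log(2+1/|z|))$. This proves (2.1). It also allows us to replace $x$ by $x_0$ at a cost $O(\rho\log(1/|z|))$.

Write $Q(u,v)=q(s,s+u;x_0,v)$. Then

$$Q(u,v)=Q(0,v)+[Q(u,0)-Q(0,0)]+O(\min(|u|,|v|)).$$

In (2.3) the bracket contributes a constant and the remainder contributes $O(|z|^{1/2})$. For $U>0$, the substitution $v=|z|/u$ gives

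$$\int_0^UQ(0,\pm|z|/u)\frac{du}u=Q(0,0)\log\frac U{|z|}+c_\pm(s)+O\big((|z|/U)^{1/2}\big).$$

Apply this with $U=m+s$ and $U=m+1-s$, for which the signs are opposite, and integrate in $s$. ∎

By $m$-dependence, intervals $I,I'$ of equal length satisfy

$$\operatorname{Cov}\Big(\sum_{i\le n}L_i(I),\sum_{i\le n}L_i(I')\Big)=n\iint_{I\times I'}\Gamma+O\big(|I|^2\log(1/|I|)\big).\tag{2.4}$$

The second property concerns long visits to one window. Let $S^*(J)=\sup_{x\in J}S_1(x)$, and put $e_2=4$, $e_3=7$.

LEMMA 2.2. *Let $k\in\{2,3\}$ and $\ell>0$. For every closed interval $J$, possibly unbounded, with $|J|\ge a$,*

$$P(S^*(J)\ge\ell)\le C\min(|J|,1)\,a^k\ell^{-e_k}.\tag{2.5}$$

*If $J\subset[M-c,M+c]$ and $a^{1/k}\le\ell\le ca^{1/(k+1)}$, the probability is at least $c|J|a^k\ell^{-e_k}$.*

PROOF. We may suppose $\ell\le1$. Put $\ell'=\min(\ell,a^{1/8})$. Suppose that $S_1(x)\ge\ell$ for some $x\in J$ and that $2^{i-1}<B\le2^i$. The beat has at most $2^i$ monotone pieces, so $|X-x|\le a$ on an interval of length $w=2^{-i}\ell'$. On that interval, Taylor's formula and the equivalence of norms on polynomials give

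$$|X^{(j)}|\le C(a+Bw^8)w^{-j}\le Caw^{-j},\qquad1\le j\le7.$$

The interval contains a multiple of $w/2$. Sum Condition 3 over these $O(1/w)$ points and then over $i$. The powers of $w$ cost $2^{29i}$, while the moment of $B$ gains $2^{-30i}$. We obtain the bound

$$C\min(|J|,1)\,\ell'^{-1}\prod_{j=1}^7\min(1,a\ell'^{-j}).$$

If $\ell'=\ell$, keep only the first $k$ factors of the product. Otherwise the bound is $C\min(|J|,1)a^{27/8}$. In both cases (2.5) follows.

For the lower bound, Conditions 3 and 4 give a constant $C_1$ such that the density in Condition 4 remains bounded below after restriction to $\{B\le C_1\}$. Fix a small $\theta>0$. For each multiple $t\le1-\ell$ of $\ell$, let $E_t$ be the event that

$$B\le C_1,\quad X(t)\in J,\quad-\ell X'(t)\in(0,\theta a),\quad\ell^2X''(t)\in(2\theta a,3\theta a),$$

and also $\ell^3X'''(t)\in(0,\theta a)$ if $k=3$. Then $\sum_tP(E_t)\ge c|J|a^k\ell^{-e_k}$. Since $\ell^{k+1}/a$ is small, Taylor's formula shows that on $E_t$ the curve stays within $a$ of $X(t)$ during $[t,t+\ell]$. It also shows that $X'$ changes sign in $(t,t+\ell)$. Thus each $E_t$ implies $S^*(J)\ge\ell$, and at most $C_1$ of these events occur together. ∎

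**3. Consistency and narrow windows.** Since $ES_1(x)=\int_{x-a}^{x+a}f$, this function has, for small $a$, a unique maximizer $M_a=M+o(a)$. Moreover

$$ca\min(z^2,1)\le ES_1(M_a)-ES_1(M_a+z)\le Caz^2,\tag{3.1}$$

and the middle term is $(2\kappa+o(1))az^2$ as $a,z\to0$. Define

$$D(x)=\sum_{i\le n}\big(S_i(x)-ES_i(x)\big),\qquad\lambda=\log(n/a).$$

Put $\ell_n=an\delta_n^2$ if $n^3a^2\ge1$; in that case $n\delta_na^3=\ell_n^7$. Otherwise put $\ell_n=(na^2)^{1/4}$. We shall truncate the visits at

$$\tau=\lambda^{-7}\max(a\sqrt n,\ell_n).$$

Let $\tilde D$ be the centered sum formed from the variables $\min(S_i,\tau)$.

For large $n$, every interval $J$ of length $a$ satisfies

$$nP(S^*(J)\ge r\tau)\le e^{-c\lambda}r^{-4},\qquad r\ge1.\tag{3.2}$$

Indeed, if $n^3a^2\ge1$, then (2.5) with $k=3$ gives the bound $C\lambda^{49}r^{-7}\min(a^{-3}n^{-5/2},a/\delta_n)$. The minimum is at most $n^{-1/4}$, as is seen by comparing $a$ with $n^{-3/4}$. If $n^3a^2<1$, then $k=2$ gives the bound $C\lambda^{28}r^{-4}a$.

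LEMMA 3.1. *With high probability, for all $|x|\le2n$,*

$$\max_iS_i(x)-C\lambda(a\sqrt n+\tau)\le D(x)\le C\max_iS_i(x)+C\lambda(a\sqrt n+\tau).\tag{3.3}$$

PROOF. Cover $[-2n,2n]$ by a grid of mesh $(a/n)^6$. It has at most $e^{C\lambda}$ points. With high probability all beats are bounded by $n$, so that $|\hat M|\le2n$. By (2.1) and Markov's inequality, with high probability no beat spends more time than $a/n$ in any cell of the grid. Rounding $x$ to the grid then changes $D$ and $\sum S_i$ by $O(a)$, so it suffices to consider grid points.

Split the indices into $m+1$ classes of independent beats. Bernstein's inequality and (2.1) give $|\tilde D|\le C\lambda(a\sqrt n+\tau)$ on the grid, with high probability. By (3.2), $nE(S_1(x)-\tau)_+\le\tau e^{-c\lambda}$. Also by (3.2), the chance that $K$ beats of one class exceed $\tau$ at a given point is at most $e^{-cK\lambda}$. Hence, with high probability, at most $C$ beats exceed $\tau$ at each grid point. These facts give (3.3). ∎

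THEOREM 3.1. *Assume Conditions 1–4 and $a\to0$.*

(i) *$\hat M\to M$ in probability if and only if $n^3a^2\to\infty$.*

(ii) *If $n^3a^2\to\infty$ and $a/b_n\to0$, then $|\hat M-M|/\delta_n$ and its reciprocal are bounded in probability.*

(iii) *If $a/b_n$ does not tend to infinity, then $n^{1/4}(\hat M-M)$ is not bounded in probability.*

PROOF. Note first that

$$\delta_n=(b_n/a)^{4/13}\,n^{-1/4}(\log n)^{1/2}.\tag{3.4}$$

Suppose $n^3a^2\to\infty$, and put $r_n=\max(\delta_n,n^{-1/4}\lambda^{1/2})$. The error terms in (3.3) are $O(anr_n^2)$. Let $K$ be a large constant and $Kr_n\le r\le1$. By (3.1) and (3.3), a maximizer with $r\le|x-M_a|\le2r$ must have $\max_iS_i(x)\ge canr^2$. If $a>r$, this is impossible for large $n$, because $S_i\le1$. If $a\le r$, its probability is at most

$$Cnra^3(anr^2)^{-7}=C(\delta_n/r)^{13}.$$

The same bound with $r=1$ covers $|x-M_a|\ge1$. Summing over dyadic values of $r$ gives

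$$P(|\hat M-M_a|>Kr_n)\le C\big(\delta_n/(Kr_n)\big)^{13}+o(1).\tag{3.5}$$

This proves sufficiency in (i) and the upper bound in (ii).

We prove the two lower bounds together. In case (ii) take $k=3$ and $\delta=\delta_n$. Along a subsequence on which $n^3a^2$ is bounded, take $k=2$ and $\delta=1$. In either case

$$n\delta a^k\ell_n^{-e_k}\asymp1,\qquad na\delta^2\le C\ell_n,\qquad\lambda(a\sqrt n+\tau)=o(\ell_n).$$

For small fixed $\theta$, the value $\ell=\theta\ell_n$ eventually lies in the range of the lower bound in Lemma 2.2. Indeed, in the first case $\ell_n^3/a=(n^3a^2)^{1/13}\to\infty$ and $\ell_n^4/a=(n^4a^7)^{1/13}\to0$. In the second, $\ell_n^2/a\to\infty$ and $\ell_n^3/a$ is bounded.

Hence, with probability at least $1-\exp(-c\theta^{-3})$, some beat has $S_i(x)\ge\theta\ell_n$ at a point with $|x-M_a|\le\theta\delta$. By (3.1) and (3.3), at that point

$$\sum S_i(x)-nES_1(M_a)\ge(\theta-C\theta^2-o(1))\ell_n.$$

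On the other hand, the chance that some beat reaches $\theta^2\ell_n$ within $\theta^{15}\delta$ of $M_a$ is at most $C\theta^{15-2e_k}\le C\theta$. If none does, the same difference is at most $(C\theta^2+o(1))\ell_n$ throughout that neighborhood. Therefore

$$\limsup P(|\hat M-M_a|\le\theta^{15}\delta)\le C\theta+\exp(-c\theta^{-3}).$$

As $M_a-M=o(\delta)$, this completes (i) and (ii).

For (iii), only a subsequence with $a\asymp b_n$ remains. There the error terms in (3.3) are $O(\ell_n)$. For any fixed $K$, with probability bounded away from zero, some beat reaches $K\ell_n$ within $\delta_n$ of $M_a$. The difference displayed above is then at least $(K-C)\ell_n$. For each fixed $R$ we have $Rn^{-1/4}=o(\delta_n)$, so with high probability the difference is at most $C\ell_n$ within $Rn^{-1/4}$ of $M$. Here $C$ does not depend on $R$. Taking $K>2C$ proves (iii). ∎

**4. The fourth-root law.** Fix a smooth, even, nonnegative, positive definite function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$. Let $Y_t(x)$ and $H(x)$ be independent centered Gaussian processes with $H(0)=0$ and

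$$EY_s(x)Y_t(y)=\int_0^{s\wedge t}\chi(e^r(x-y))\,dr,\qquad E(H(x)-H(y))^2=2\int_{-\infty}^0[1-\chi(e^r(x-y))]\,dr.$$

Differentiating these integrals in $x-y$ shows that the generalized field $G=Y_\infty+H$ has covariance $\log(1/|x-y|)+w(x)+w(y)$, with $w$ smooth. Let a subscript $\epsilon$ on $G$ or $w$ denote the average over $[x-\epsilon,x+\epsilon]$. Then

$$\operatorname{Cov}(G_\epsilon(x),G_\epsilon(y))=\log(1/\epsilon)+\phi\big((x-y)/\epsilon\big)+w_\epsilon(x)+w_\epsilon(y),\tag{4.1}$$

where $\phi(z)=-\frac14\iint_{[-1,1]^2}\log|z+u-v|\,du\,dv$. The function $\phi$ is Lipschitz, and $\phi(z)+\log|z|\to0$ as $|z|\to\infty$.

We use the following three results. Write $\alpha_N=\sqrt2\log N-\frac3{2\sqrt2}\log\log N$.

(A) (Duplantier, Rhodes, Sheffield and Vargas (2014).) Almost surely, the measures $(\sqrt2t-Y_t)e^{\sqrt2Y_t-t}dx$ converge weakly on bounded intervals to a positive measure $\mu_0$ with full support and no atoms. This is the critical multiplicative chaos. We put $\mu=e^{\sqrt2H}\mu_0$.

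(B) (Madaule (2015).) On a bounded interval, $\max Y_t=\sqrt2t-\frac3{2\sqrt2}\log t+O_P(1)$.

(C) (Ding, Roy and Zeitouni (2017), a special case of Proposition 1.1 and Theorems 1.2–1.4.) For each $N$, let $\varphi_0,\dots,\varphi_{N-1}$ be centered and jointly Gaussian, with covariance $K_N$ satisfying

$$|K_N(v,v')-\log N+\log(1+|v-v'|)|\le C.$$

Then $E|\max\varphi_v-\alpha_N|$ is bounded. Suppose further that there are functions $p_0,p_1,p_2$, with $p_0$ continuous and $p_2$ continuous off the diagonal, such that

- $K_N(v,v+j)-\log N-p_0(v/N)\to p_1(j)$ uniformly in $v$, for each $j$;
- $K_N(v,v')-p_2(v/N,v'/N)\to0$ uniformly on $|v-v'|\ge\theta N$, for each $\theta>0$.

Then $\mathcal Z_N=N^{-2}\sum_v(\sqrt2\log N-\varphi_v)e^{\sqrt2\varphi_v}$ converges in law to a positive variable $\mathcal Z$. Moreover $\max\varphi_v-\alpha_N$ converges in law to a constant plus $2^{-1/2}(\log\mathcal Z+\gamma)$, where $\gamma$ is an independent standard Gumbel variable.

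LEMMA 4.1. *Let $I=[-R,R]$ with $R\ge1$, and let $u$ be Lipschitz on $I$. As $\epsilon\to0$,*

$$E\max_I(G_\epsilon+u)-E\max_IG_\epsilon\to2^{-1/2}E\log\Big[\frac1{\mu(I)}\int_Ie^{\sqrt2u}d\mu\Big].\tag{4.2}$$

*Also $E\max_{[-1,1]}G_\epsilon=\alpha_{\lceil1/\epsilon\rceil}+O(1)$ as $\epsilon\to0$, and for all $\epsilon>0$ and $R\ge1$,*

$$E\max_{[-R,R]}G_\epsilon-E\max_{[-1,1]}G_\epsilon\le\sqrt2\log R+C.\tag{4.3}$$

PROOF. We begin on the lattice $x_v=-R+2Rv/N$, $0\le v<N$, with $N\epsilon\to K\in(0,\infty)$.

*Step 1.* We show that for $\varphi_v=(G_\epsilon+u)(x_v)$, the sum $\mathcal Z_N$ converges in probability to $c\int_Ie^{\sqrt2u}d\mu$, where $c$ does not depend on $u$.

Define $t$ by $e^{-t}=\epsilon\log N$. On bounded sets $\sup|Y_t'|=O_P(e^tt^{1/2})$. Hence $Y_t+H$ oscillates by $o_P(1)$, uniformly, over distances $O(\epsilon)$. In particular $G_\epsilon=Y_t+H+F+o_P(1)$, where $F$ is the $\epsilon$-average of $Y_\infty-Y_t$.

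The field $F$ is stationary and independent of $(Y_t,H)$. Its variance is

$$s^2=\log N-t+\text{const}+o(1)=\log t+O(1).$$

Its covariance at lattice distance $j$ vanishes for $|j|>Ct$, and otherwise lies between $0$ and $\log(t/(1+|j|))+C$. Put

$$y_v=\sqrt2t-Y_t(x_v),\qquad\omega_v=N^{-1}e^{\sqrt2(Y_t+H+u)(x_v)-t},\qquad\zeta_v=e^{\sqrt2F(x_v)-s^2}.$$

With error terms uniform in $v$,

$$\mathcal Z_N=\sum_v(c+o_P(1))\,\omega_v\zeta_v\,\big[y_v+\sqrt2s^2-F(x_v)+O_P(1)\big].$$

By (B), $\min y_v=\frac3{2\sqrt2}\log t+O_P(1)$. By (A) and the bound on the oscillation, $\sum\omega_vy_v\to(2R)^{-1}\int_Ie^{\sqrt2u}d\mu$. Since $e^t/N\asymp1/t$, it follows that

$$\sum\omega_v=O_P(1/\log t),\qquad\max\omega_vy_v=O_P(t^{-5/2}\log t).$$

Now condition on $(Y_t,H)$. We have $E\zeta_v=1$ and $E\zeta_v|\sqrt2s^2-F(x_v)|\le s$. The terms in the bracket other than $y_v$ therefore contribute $O_P(s/\log t)=o_P(1)$. Also $\sum_j\operatorname{Cov}(\zeta_v,\zeta_{v+j})\le Ct^2$, so the conditional variance of $\sum\omega_vy_v\zeta_v$ is $O_P(t^{-1/2}\log t)$. This proves the claim.

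*Step 2.* Result (C) allows no drift, so we give the drift a random coefficient. Let

$$A_N(r)=\max_v(G_\epsilon+ru)(x_v)-\alpha_N,\qquad A^*(r)=2^{-1/2}\Big(\gamma+\log\int_Ie^{\sqrt2ru}d\mu\Big).$$

The functions $A_N$ are uniformly Lipschitz, and $E|A_N(0)|$ is bounded. Thus every subsequence has a further subsequence converging in law to an integrable Lipschitz process $A$.

Let $\xi$ be an independent standard normal variable and $b$ a real number. By (4.1), the centered field $G_\epsilon+\xi(u+b)$ satisfies all the hypotheses of (C). With Step 1 this gives

$$A(\xi)+b\xi\overset d=A^*(\xi)+b\xi+c(b)$$

for some real constant $c(b)$. Taking expectations shows that $c(b)=c(0)$. By the Cramér–Wold device, $(\xi,A(\xi))$ and $(\xi,A^*(\xi)+c(0))$ have the same law. Hence $EA(r)=EA^*(r)+c(0)$ for almost all $r$, and by continuity for all $r$. Since $A_N(1)-A_N(0)$ is bounded, (4.2) holds for the lattice maxima.

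*Step 3.* Let $\epsilon\le\frac13$ and $N=K\lceil1/\epsilon\rceil$, with $K$ a power of two. Let $E_K$ be the expected maximum of $G_\epsilon+u$ on this lattice. We claim that, uniformly in $\epsilon$,

$$E_{2K}-E_K\le CK^{-1/2}\log(2K).\tag{4.4}$$

Let $\pi$ round each point of the finer lattice down to the coarser one. As $\phi$ is Lipschitz, rounding changes the variance of an increment by at most $C/K$. Let $\xi_x$ be independent standard normal variables, and put

$$\Psi(r)=E\max_x\big[(G_\epsilon+u)(\pi x)+C_1r\xi_x\big].$$

For a suitable $C_1$, the Sudakov–Fernique inequality, in the form with equal means (Chatterjee (2005)), gives $E_{2K}\le\Psi(K^{-1/2})+C/K$. Since $\Psi$ is convex and $\Psi(0)=E_K$,

$$E_{2K}-E_K\le K^{-1/2}(\Psi(1)-E_K)+C/K.$$

The increments of the field in $\Psi(1)$ have variance at most $2\log(1+|v-v'|)+C$. They are dominated by those of a field on $2N$ points satisfying the first hypothesis of (C), because independent noise of fixed variance may be added to any such field. Hence $\Psi(1)\le\alpha_{2N}+C$. Also $E_K\ge E_1=\alpha_{\lceil1/\epsilon\rceil}+O(1)$. This proves (4.4).

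Summing (4.4) over powers of two transfers (4.2), and the estimate of the expected maximum, from the lattice to the interval. Finally, the expected maximum of a centered Gaussian field depends only on the variances of its increments. So (4.1) gives $E\max_{[-R,R]}G_\epsilon=E\max_{[-1,1]}G_{\epsilon/R}$, and (4.3) follows. ∎

The next lemma uses the smoothing and interpolation method of Chatterjee (2005), Chernozhukov, Chetverikov and Kato (2013) and Röllin (2013).

LEMMA 4.2. *Let $W=\xi_1+\dots+\xi_n$, where the $\xi_i$ are centered $m$-dependent vectors in $\mathbb R^p$ with $|\xi_{ij}|\le\eta$ and $E\xi_{ij}^2\le V/n$. Let $W'$ be centered Gaussian, with $|\operatorname{Var}(W_j-W_k)-\operatorname{Var}(W'_j-W'_k)|\le\Delta$ for all $j,k$. For $0<\beta\le1/\eta$ and $u\in\mathbb R^p$,*

$$|E\max(W+u)-E\max(W'+u)|\le\beta^{-1}\log p+\beta\Delta+C_m\beta^2\eta V.$$

PROOF. The function $\Phi(w)=\beta^{-1}\log\sum e^{\beta(w_j+u_j)}$ exceeds $\max(w+u)$ by an amount between $0$ and $\beta^{-1}\log p$. Its gradient $\pi(w)$ is a probability vector, and its third derivative is $\beta^2$ times a third central moment under $\pi(w)$. Hence

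$$|\Phi'''(w)[x,y,z]|\le\beta^2\|z\|_\infty\sum_j\pi_j(w)(x_j^2+y_j^2),\qquad\pi_j(w+z)\le e^{2\beta\|z\|_\infty}\pi_j(w).$$

Take $W'$ independent of the $\xi_i$, and let $U=\sqrt sW+\sqrt{1-s}W'$. Gaussian integration by parts gives

$$2\frac d{ds}E\Phi(U)=s^{-1/2}\sum_iE\Phi'(U)[\xi_i]-E\langle\Phi''(U),\operatorname{Cov}W'\rangle.$$

Put $A_i=\sum_{|l-i|\le m}\xi_l$. Since $U-\sqrt sA_i$ is independent of $\xi_i$,

$$s^{-1/2}E\Phi'(U)[\xi_i]=\int_0^1E\Phi''(U-r\sqrt sA_i)[\xi_i,A_i]\,dr.$$

Replace the argument of $\Phi''$ by $U-\sqrt s\sum_{|l-i|\le2m}\xi_l$, which is independent of $(\xi_i,A_i)$. By the two inequalities above, this costs $O(\beta^2\eta V/n)$. Then replace $(\xi_i,A_i)$ by an independent copy, and restore the argument $U$ at the same cost. Summing over $i$,

$$2\frac d{ds}E\Phi(U)=E\langle\Phi''(U),\operatorname{Cov}W-\operatorname{Cov}W'\rangle+O(\beta^2\eta V).$$

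Finally, $\langle\Phi'',\Sigma\rangle=\frac\beta2\sum_{j,k}\pi_j\pi_k(\Sigma_{jj}+\Sigma_{kk}-2\Sigma_{jk})$ for any symmetric matrix $\Sigma$. ∎

THEOREM 4.1. *Assume Conditions 1–4, and put $h=(\sigma^2/(\kappa^2n))^{1/4}$. If $a/b_n\to\infty$ and $a/h\to0$, then $(\hat M-M)/h$ converges in law to a variable $Z$ with*

$$P(Z\in A)=E\,\frac{\int_Ae^{-\sqrt2x^2}\mu(dx)}{\int_{\mathbb R}e^{-\sqrt2x^2}\mu(dx)}.\tag{4.5}$$

*This law is symmetric, has no atoms, and has variance $2^{-1/2}$. If instead $a/h\to\epsilon_0\in(0,\infty)$, the limit is the almost surely unique maximizer of $G_{\epsilon_0}(x)-x^2$.*

PROOF. Put $\epsilon=a/h$ and

$$W(x)=\frac{D(M_a+hx)}{2a\sigma\sqrt n},\qquad u_n(x)=\frac{n[ES_1(M_a+hx)-ES_1(M_a)]}{2a\sigma\sqrt n}.$$

Define $\tilde W$ from $\tilde D$ in the same way. We restrict these processes to the grid of Lemma 3.1, and let $\hat x$ be $(\hat M-M_a)/h$ rounded to that grid. Since $M_a-M=o(h)$, it suffices to find the limit law of $\hat x$.

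Here $\lambda\asymp\log n$. By (3.4) and (3.5), with high probability $|\hat x|\le R_n$, where $R_n$ is a power of two of order $\lambda^{1/2}$. Also, with high probability, $\hat x$ maximizes $W+u_n$ to within $o(1)$. Uniformly on $[-R_n,R_n]$ we have $u_n(x)=-(1+o(1))x^2$.

*Step 1: comparison.* The summands of $\tilde W$ are bounded by $\eta=C\lambda^{-6}$ and have variance at most $C\lambda/n$. By (3.2), $\operatorname{Var}(W(x)-\tilde W(x))\le e^{-c\lambda}$. It follows from (2.2), (2.4) and (4.1) that on $[-R_n,R_n]$ the increments of $\tilde W$ and of $G_\epsilon$ have the same variances up to $e^{-c\lambda}$. Lemma 4.2 with $\beta=\lambda^2$ gives, for Lipschitz $u$,

$$E\max_{[-R,R]}(\tilde W+u)-E\max_{[-R,R]}(G_\epsilon+u)\to0\tag{4.6}$$

uniformly in $1\le R\le R_n$. The second maximum may be taken over the whole interval, by Dudley's entropy bound, because the mesh of the grid is at most $n^{-6}\epsilon$ in these units.

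*Step 2: the truncation.* Call a point of $[-R_n,R_n]$ *bad* if some $S_i$ exceeds $\tau$ at the corresponding level. By (3.2), $W\ge\tilde W-o(1)$ everywhere, and $W\le\tilde W$ at points that are not bad. We show that with high probability $\hat x$ is not bad. It then maximizes $\tilde W+u_n$ to within $o(1)$.

By (2.5), a bad point exists with probability at most $C\lambda^{50}a^{-4}n^{-11/4}$. This tends to zero when $a\ge n^{-2/3}$, so suppose that $a<n^{-2/3}$.

Divide the levels in question into cells of length $a/\lambda$, and choose a grid point in each. By (2.1) and Bernstein's inequality, with high probability $\tilde W$ oscillates by $O(1)$ in every cell. By (2.5), the expected number of pairs (beat, cell) in which the beat exceeds $\tau$ is at most $\lambda^C$. For a given pair, delete from $\tilde W$ the terms whose indices are within $m$ of that beat. This changes $\tilde W$ by $O(\eta)$. What remains is independent of the beat, and at the chosen point it exceeds $\lambda^{3/4}$ with probability at most $C\exp(-c\lambda^{1/2})$. Hence, with high probability, $\tilde W\le2\lambda^{3/4}$ at all bad points.

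The proof of Lemma 3.1 shows that $W-\tilde W\le C\max_iS_i/(a\sqrt n)$ with high probability. For fixed $\theta>0$, the chance that some $S_i$ reaches $\theta\lambda a\sqrt n$ in our range is at most

$$CnhR_na^3(\theta\lambda a\sqrt n)^{-7}\le C\theta^{-7}(b_n/a)^4\to0.$$

Thus $W\le o_P(\lambda)$ uniformly over the bad points.

It remains to show that $A_0=\max_{[-1,1]}\tilde W\ge c\lambda$ with high probability. Let $A'$ be the corresponding maximum for the centered Gaussian vector with the covariance of $\tilde W$, and put $T=EA'$. Since $\epsilon\le Cn^{-5/12}$, Lemmas 4.1 and 4.2 and (4.6) give $T\ge c\lambda$. Gaussian concentration gives $\operatorname{Var}A'\le C\lambda$. Apply Lemma 4.2 with and without an extra coordinate equal to the constant $T$, and subtract. The result is

$$E(T-A_0)_+=E(T-A')_++o(1)\le C\lambda^{1/2}.$$

So $A_0\ge T/2$ with high probability, as required.

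*Step 3: tightness.* Let $A_j=\max_{[-2^j,2^j]}\tilde W$ for $2^j\le R_n$. Then $A_j-A_0\ge0$, and by (4.3) and (4.6) its mean is at most $C(j+1)$. For large $j$, a near maximizer of $\tilde W+u_n$ with $2^{j-1}<|x|\le2^j$ requires $A_j-A_0\ge c4^j$. By Markov's inequality, the chance that a near maximizer lies outside $[-2^j,2^j]$ is at most $Cj4^{-j}$. This holds whether we maximize over $[-R_n,R_n]$ or over a smaller interval $[-R,R]$, with $R$ a power of two.

*Step 4: the limit.* Fix such an interval $I=[-R,R]$ and put $u(x)=-x^2$. Let $\hat x_R$ equal $\hat x$ when the latter is a near maximizer of $\tilde W+u_n$ in $I$, and an exact maximizer otherwise. For Lipschitz $v$ and real $\theta$,

$$\theta v(\hat x_R)\le\max_I(\tilde W+u+\theta v)-\max_I(\tilde W+u)+o(1).$$

If $\epsilon\to0$, then (4.6) and (4.2) give

$$\limsup\theta Ev(\hat x_R)\le2^{-1/2}E\log\frac{\int_Ie^{\sqrt2(u+\theta v)}d\mu}{\int_Ie^{\sqrt2u}d\mu}.$$

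Divide by $\theta$ and let $\theta\to0$ from either side. This shows that $\hat x_R$ converges to the law (4.5) with $\mu$ restricted to $I$. By Step 3 these laws are tight as $R\to\infty$, which forces $\int e^{\sqrt2u}d\mu<\infty$ almost surely. Step 3 also makes $\limsup_nP(\hat x\ne\hat x_R)$ small for large $R$. This proves (4.5).

If $\epsilon\to\epsilon_0>0$, the bound on $\limsup\theta Ev(\hat x_R)$ becomes $E\max_I(G_{\epsilon_0}+u+\theta v)-E\max_I(G_{\epsilon_0}+u)$. A continuous Gaussian process with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard (1990), Lemma 2.6). So the derivative of this bound at $\theta=0$ is the mean of $v$ at the maximizer. The argument of Step 3 applies also to $G_{\epsilon_0}$, and we conclude as before.

*Step 5: the variance.* Symmetry is clear, and the absence of atoms follows from (A). For $s>0$, the processes

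$$\bar Y_t(x)=(Y_{t+s}-Y_s)(e^{-s}x),\qquad\bar H(x)=(Y_s+H)(e^{-s}x)-Y_s(0)$$

have the joint law of $(Y,H)$. Let $\bar\mu$ be the measure built from them. By (A) and (B), $e^{\sqrt2Y_t-t}dx\to0$ in probability on bounded sets. Hence $\mu(e^{-s}A)=e^{\sqrt2Y_s(0)-2s}\bar\mu(A)$.

With $\Lambda(r)=\log\int e^{-\sqrt2rx^2}d\mu$, this reads $\Lambda(e^{2s})=\bar\Lambda(1)+\sqrt2Y_s(0)-2s$. As $\Lambda$ decreases, $\Lambda(1)-\bar\Lambda(1)$ has an integrable negative part. It is a difference of identically distributed variables, so its mean is zero, as is seen by truncating both. Therefore $E[\Lambda(1)-\Lambda(r)]=\log r$ for $r>1$. Divide by $r-1$ and let $r\downarrow1$. Convexity and monotone convergence give $\sqrt2EZ^2=1$. ∎

Together with Theorem 3.1(iii), this shows that a window $a=O(n^{-1/4})$ gives an error $O_P(n^{-1/4})$ if and only if $a/b_n\to\infty$.

**5. Wide windows and optimality.** Second moments suffice for the remaining windows.

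THEOREM 5.1. *Assume Conditions 1–4. If $a\to0$ and $na^4\to\infty$, then $(\hat M-M_a)/z_n$ converges in law to a standard normal variable, where*

$$z_n=\frac{\sigma[\log(na^4)]^{1/2}}{4\kappa a\sqrt n}.$$

PROOF. By (3.5) we may work within $n^{-1/5}$ of $M_a$. Let $z=|x-y|$. For $z\le a$, the increment $S_1(x)-S_1(y)$ is the difference of the times spent in two intervals of length $z$, one the translate of the other by $2a$. Hence (2.2) and (2.4) give

$$\operatorname{Var}(D(x)-D(y))=nz^2\big[(2\sigma^2+o(1))\log(a/z)+O(1)\big].\tag{5.1}$$

For $z>a$ they give the bound $Cna^2\log(2z/a)$. In both cases the variance is at most $Cnz^2\log(2+a/z)$. Dyadic chaining then yields

$$E\sup_{|z|\le r}|D(M_a+z)-D(M_a)|\le C\sqrt n\,r\sum_{j\ge0}2^{-j/2}[\log(2+2^ja/r)]^{1/2}\le Cr\,[n\log(2+a/r)]^{1/2}.\tag{5.2}$$

For $r\ge z_n$ this is at most $Canz_nr$. Comparing it with (3.1) on dyadic shells gives $\hat M-M_a=O_P(z_n)$.

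Put $V_n(x)=[D(M_a+z_nx)-D(M_a)]/(2an\kappa z_n^2)$. On the same scale the drift tends to $-x^2$. Since $\log(a/z_n)\sim\frac12\log(na^4)$, formula (5.1) gives $\operatorname{Var}(V_n(x)-V_n(y))\to4(x-y)^2$. It follows that $V_n(x)-xV_n(1)\to0$ in probability. The bound on the variances gives tightness in $C[-R,R]$ by Kolmogorov's criterion.

The summands of $V_n(1)$ are $m$-dependent and uniformly $O(a)$. The sum of their variances is bounded, by Lemma 2.1 applied to a single beat. By the central limit theorem of Orey (1958), $V_n(1)$ converges to $2\xi$ with $\xi$ standard normal. The limiting criterion $2\xi x-x^2$ has the unique maximizer $\xi$, and the argmax theorem completes the proof. ∎

Now let $m=0$, and let $P$ be the law of a beat. Let $\mathcal P_\eta$ consist of the laws $Q$ with $|dQ/dP-1|\le\eta$ whose density of values $f_Q$ is within $\eta$ of $f$ in $C^2(\mathbb R)$. For small $\eta$, each $f_Q$ has a unique mode $M(Q)$.

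THEOREM 5.2. *Assume Conditions 1–4 with $m=0$, and let $\eta>0$ be small. With $a=n^{-1/4}$, we have $\hat M-M(Q)=O_P(n^{-1/4})$ uniformly over $\mathcal P_\eta$. Conversely, there is a $c>0$ such that all estimates $T_n$ based on the complete record satisfy*

$$\liminf_n\sup_{Q\in\mathcal P_\eta}Q^n\big(|T_n-M(Q)|\ge cn^{-1/4}\big)\ge\tfrac14.$$

PROOF. Under $Q$, the variances and nonnegative expectations of functions of one beat are at most twice their values under $P$. Also (3.1) holds uniformly, with the maximizer of $E_QS_1$ within $a$ of $M(Q)$. Since $S_i\le1$, Bernstein's inequality on the grid of Lemma 3.1 puts $\hat M$ within $Cn^{-1/4}\lambda^{1/2}$ of $M(Q)$ with high probability, uniformly in $Q$. Because (2.2) is uniform in $x_0$, the bound (5.2) holds uniformly as well. The comparison on dyadic shells now gives the first assertion.

For the converse put $r=n^{-1/4}$. Take a smooth odd function $\psi\not\equiv0$ supported in $[-1,1]$, with $y\psi(y)\ge0$. Define

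$$U=\int_0^1\psi\big((X(t)-M)/r\big)\,dt,\qquad dQ/dP=1+\theta r(U-EU).$$

Since $\int\psi=0$, formula (2.2) gives $\operatorname{Var}U=O(r^2)$. Thus $\chi^2(Q,P)\le C\theta^2/n$. For small $\theta$, the total variation distance between $Q^n$ and $P^n$ is at most $\frac12$.

The density of values under $Q$ is

$$f_Q(x)=f(x)+\theta r\int\Gamma(x,x+z)\,\psi\big((x+z-M)/r\big)\,dz.$$

By the bounds following (2.3), for $j\le2$,

$$(f_Q-f)^{(j)}(x)=\theta r^{1-j}\int\Gamma(x,y)\,\psi^{(j)}\big((y-M)/r\big)\,dy+O(r^{3-j}\log n).$$

The integral is $O(r)$ uniformly in $x$. For $|x-M|>\frac18$ this holds because $\Gamma$ is bounded away from the diagonal. Otherwise it follows from $\int\psi^{(j)}=0$ and (2.2) with $\rho=|x-M|+r$. Hence $Q\in\mathcal P_\eta$ for small $\theta$ and large $n$. At $x=M$ the same expansion gives

$$f_Q'(M)=(1+o(1))\,\theta r\sigma^2\int\frac{\psi(y)}y\,dy.$$

As $f_Q''$ is bounded, $|M(Q)-M|\ge c\theta r$. Le Cam's two-point argument completes the proof. ∎

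We return to calibration. For curves satisfying our conditions the window needs little tuning: every choice $a=n^{-\theta}$ with $\frac14<\theta\le\frac{11}{16}$ gives the same limit law, whose standard deviation in the original units is $2^{-1/4}h$. In the Gaussian example with $g=0$, $\operatorname{Var}\xi=1$ and $\operatorname{Var}\xi'=\omega^2$, the scale is $h=(8/(n\omega))^{1/4}$. The target $M$ is the mode of the recorded values, noise included. Curves that rest exactly at one level, dependence of infinite range and almost sure convergence are not treated here.
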